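\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}{Result}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\pref}{pref}

\title{Tight Memory Bounds for Finding Directed Dense Subgraphs\\ in Random-Order Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directed densest subgraph is a pair of vertex sets $S,T$ maximizing $|E(S,T)|/\sqrt{|S||T|}$. We determine, up to polylogarithmic factors, how much memory is needed to approximate it in one pass over a randomly ordered stream.

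We give a polynomial-time algorithm that finds a $(1+\eps)$ approximation on $n$-vertex graphs with $\tO(n/\eps^{3/4})$ memory. In the same model, Mitrovi\'c and Pan (ICML 2024) obtained a $(2+\eps)$ approximation. Their subsequent $(1+\eps)$-approximation algorithms (2026), which allow any order, use $\tO(n/\eps^3)$ memory in one pass and $\tO(n/\eps^2)$ memory in two.

We also prove that the exponent $3/4$ is optimal. For every $\eps$ between $1/n$ and a small constant, any single-pass algorithm needs $\tilde\Omega(n/\eps^{3/4})$ bits, even on randomly ordered streams.
\end{abstract}

\section{Introduction}
In a directed graph $G=(V,E)$, the density of a pair $S,T\subseteq V$ is the number of edges from $S$ to $T$ divided by $\sqrt{|S||T|}$. The directed \emph{densest subgraph problem} is to maximize this quantity. Kannan and Vinay~\cite{KV99} introduced it to study web graphs, and Charikar~\cite{Cha00} showed that it is solvable in polynomial time. For graphs too large to store, the aim is to approximate the optimum while reading the edges as a stream.

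The first streaming algorithms required either several passes or much more than linear memory. Bahmani et al.~\cite{BKV12} obtain a $(2+\eps)$ approximation in $O(\log(n)/\eps)$ passes. Esfandiari et al.~\cite{EHW16} obtain a $(1+\eps)$ approximation in one pass with $\tO(n^{3/2}/\eps^2)$ memory. Mitrovi\'c and Pan~\cite{MP24} showed that one pass and $n\poly(\log(n)/\eps)$ memory give a $(2+\eps)$ approximation if the edges arrive in random order.

For arbitrary orders, Mitrovi\'c et al.~\cite{MPQR25} then gave a single-pass $O(\log n)$ approximation in $\tO(n)$ memory. The closest work to ours is the recent sparsification framework of Mitrovi\'c and Pan~\cite{MP26}. It removes low-degree vertices once and samples the remaining edges uniformly. This yields a $(1+\eps)$ approximation with $\tO(n/\eps^2)$ memory in two passes, or $\tO(n/\eps^3)$ memory in one.

The algorithms of \cite{EHW16,MP24,MP26} all work with samples of at least $n/\eps^2$ edges, the usual price of estimating degrees to within $1\pm\eps$. For minimum cut, random order is known to remove the dependence on $\eps$ altogether~\cite{DGL25}. \emph{What is the right trade-off between accuracy and memory for directed densest subgraph in random order?}

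\subsection{Our contributions}
Our first result improves both the approximation and the dependence on $\eps$ in the streaming theorem of~\cite{MP24}, in the same model.
\begin{result}[Theorem~\ref{thm:upper} rephrased]
There is a polynomial-time algorithm that makes one pass over a randomized stream, uses $O(n\log^6(n)/\eps^{3/4})$ words of memory, and with high probability outputs a $(1+\eps)$-approximate directed densest subgraph.
\end{result}
For example, at $\eps=n^{-1/2}$ the bounds of \cite{MP26} are no better than storing the whole graph, whereas ours is $\tO(n^{11/8})$. Unlike those algorithms, ours relies on the random order. Our second result shows that it is optimal in this model.
\begin{result}[Theorem~\ref{thm:lower} rephrased]
There is a constant $\eps_0>0$ such that, for $1/n\le\eps\le\eps_0$, finding a $(1+\eps)$-approximate directed densest subgraph in one pass over a randomized stream requires $n/(\eps^{3/4}\poly\log n)$ bits.
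\end{result}

The algorithm combines two facts. First, the square root in the objective forces near-optimal solutions to be rare: they have roughly $\sqrt\eps$ bits of entropy per vertex. We prove this with the conditioning argument known as correlation rounding~\cite{BRS11,RT12}. Second, each edge can be assigned to an endpoint so that the number of edges inside a near-optimal solution almost equals the number assigned to its vertices. The assignment comes from the dual of Charikar's linear program~\cite{Cha00}. We keep the vertex totals exactly and sample only to estimate the small difference. These steps are arranged by merge-and-reduce~\cite{BS80}, after a degree filter taken from~\cite{MP26}.

\section{Preliminaries}
\paragraph{Notation.}
The input has $n$ vertices, $m\ge1$ edges, and no parallel edges. We split every vertex into a \emph{row}, which keeps its outgoing edges, and a \emph{column}, which keeps its incoming edges. A pair $(S,T)$ is then a single set $X$, consisting of rows $S$ and columns $T$. We write $E(X)$ for the edges inside $X$ and $e(X)=|E(X)|$. For a function $c$ on vertices, $c(X)=\sum_{v\in X}c(v)$. Logarithms are natural, and $\tO$ and $\tilde\Omega$ hide $\poly\log n$ factors. \emph{With high probability} (whp) means with probability $1-n^{-c}$, for a constant $c$ that can be made arbitrarily large.

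\paragraph{Directed densest subgraph.}
Let $\rho$ be the maximum density, so $m\le\rho n$. An $\alpha$ approximation is a pair of density at least $\rho/\alpha$. We linearize the objective as in \cite{Cha00,SW20}. For $z>0$, put
\[
a=\frac{\rho}{2z},\qquad b=\frac{\rho z}{2},\qquad d=\min\{a,b\},
\]
and give each row weight $a$ and each column weight $b$. The weight $w_z(X)=a|S|+b|T|$ satisfies
\begin{equation}\label{eq:amgm}
e(X)\le\rho\sqrt{|S||T|}=2\sqrt{a|S|\cdot b|T|}\le w_z(X).
\end{equation}
Hence $\gap_z(X)=w_z(X)-e(X)$ is nonnegative. It is also submodular. If $X\neq\emptyset$ and $\gap_z(X)\le\delta w_z(X)$ with $\delta<1$, then $X$ has density at least $(1-\delta)\rho$. We omit $z$ when it is fixed. The algorithms use only the weights $w_z/\rho$, so they need not know $\rho$.

\paragraph{Semi-streaming.}
In a \emph{randomized} stream, the edges of a worst-case graph arrive in uniformly random order. The algorithm knows $n$ and $\eps$, and produces its output after the pass. A word has $O(\log n)$ bits.

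\paragraph{Probability tools.}
We use Chernoff bounds and the following standard inequalities.
\begin{theorem}\label{thm:tools}
\leavevmode
\begin{enumerate}
\item[(A)] (Bernstein without replacement~\cite{Hoe63}.) Fix $F\subseteq E$ and $pm$ positions of a randomized stream. With probability at least $1-2e^{-t}$, these positions hold $p|F|\pm O(\sqrt{p|F|t}+t)$ edges of $F$.
\item[(B)] (Azuma--Hoeffding.) Let $\sigma_i$ be independent uniform signs, and let $x_i$ be determined by $\sigma_1,\dots,\sigma_{i-1}$. For $v,t>0$, the probability that both $\sum x_i^2\le v$ and $|\sum\sigma_ix_i|\ge\sqrt{2vt}$ is at most $2e^{-t}$.
\item[(C)] (Matrix Bernstein~\cite{Tro12}.) Let $\Xi_i$ be independent mean-zero matrices with dimensions at most $n$ and norm at most $r$. If $\sum\E\,\Xi_i\Xi_i^\top$ and $\sum\E\,\Xi_i^\top\Xi_i$ have norm at most $v$, then whp $\|\sum\Xi_i\|=O(\sqrt{v\log n}+r\log n)$.
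\end{enumerate}
\end{theorem}

\section{The Base Algorithm}
Fix a set $U$ of rows and columns and a finite set $\cZ$ of values of $z$. A \emph{summary of level $\ell$} consists of an edge set $H\subseteq E(U)$ and integer counters $c_z(v)$ for $z\in\cZ$ and $v\in U$. For each $z$ it represents the function
\[
f_z(X)=c_z(X)+2^\ell|H\cap E(X)|,\qquad X\subseteq U .
\]
Our basic operation discards half of $H$ while changing $f_z$ very little on near-optimal sets. It first makes one endpoint of each edge its \emph{owner}. An edge \emph{leaves} $X$ if its owner is in $X$ and its other endpoint is not. Let $\out(X)$ be the number of edges of $H$ that leave $X$.

\begin{lemma}\label{lem:owner}
Fix $z$ and let $\lambda=\max_{\emptyset\ne X\subseteq U}f(X)/w(X)$. In polynomial time, one can choose owners so that
$2^\ell\out(X)\le2(\lambda w(X)-f(X))$ for all $X\subseteq U$.
\end{lemma}
\begin{proof}
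Give vertex $v$ capacity $\lambda w(v)-c(v)\ge0$. The capacity of any $X$ is at least $2^\ell|H\cap E(X)|$. By the max-flow min-cut theorem, every edge can therefore split a load of $2^\ell$ between its endpoints without exceeding any capacity. Let the owner be the endpoint with the larger share. The load on $X$ is at least $2^\ell|H\cap E(X)|+2^{\ell-1}\out(X)$ and at most $\lambda w(X)-c(X)$, which gives the inequality. The value $\lambda$, a maximizer, and the shares are found by a search over maximum-flow computations on this network, in linear space, as in~\cite{Gol84}.
\end{proof}

\begin{algorithm}[ht]
\caption{(\textsc{Halve})}\label{alg:halve}
\textbf{Input:} a summary of level $\ell$\qquad \textbf{Output:} a summary of level $\ell+1$
\begin{algorithmic}[1]
\State Draw an independent uniform sign $\sigma_e$ for each $e\in H$.
\For{$z\in\cZ$}
\State Choose owners for $f_z$ by Lemma~\ref{lem:owner}, without looking at the signs.
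\State For each $e\in H$, subtract $2^\ell\sigma_e$ from the counter $c_z$ of its owner.
\EndFor
\State $H\gets\{e\in H:\sigma_e=+1\}$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:halve}, an edge $e$ changes $f_z(X)$ by $2^\ell\sigma_e(\mathbf 1[e\in E(X)]-\mathbf 1[\text{owner of }e\in X])$. The total change is therefore
\begin{equation}\label{eq:increment}
-2^\ell\sum_{e\text{ leaves }X}\sigma_e .
\end{equation}
In particular, edges inside $X$ cause no error.

\section{$(1+\eps)$ Approximation in a Single Pass}
\subsection{Counting Near-optimal Sets}
We will take a union bound over all sets $X$, and need it to be cheap for those with a small gap. Throughout this subsection $z$ is fixed.

\begin{lemma}\label{lem:packing}
Let $\mathcal P$ be a family of sets, each with $w(X)\le W$ and $\gap(X)\le B$. Suppose that $w(X\sd X')>64\sqrt{BW}$ for all distinct $X,X'\in\mathcal P$. Then $\log|\mathcal P|=O(W\log^3(n)/d^2)$.
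\end{lemma}
\begin{proof}
Let $X$ be uniform in a subfamily $\cG$ with at least two members. Let $X_v$ indicate $v\in X$, and put
\[
\mu_v=\E X_v,\quad \gamma=\sum_v\mu_v(1-\mu_v),\quad g=\sum_vw(v)\mu_v(1-\mu_v),\quad \Phi=\sum_v\mathrm H(X_v),
\]
where $\mathrm H$ is entropy. An independent copy $X'$ differs from $X$ with probability at least $1/2$. Since $\E|X\sd X'|=2\gamma$ and $\E w(X\sd X')=2g$, we have $\gamma\ge1/4$ and $g\ge16\sqrt{BW}$. Also $g\ge d\gamma$ and $2\gamma\le\Phi\le O(\gamma\log n)$. For the last inequality, note that marginals within $n^{-2}$ of $0$ or $1$ contribute $o(1)$ in total.

We first show that the marginals form a poor fractional solution. Let $\alpha$ and $\beta$ be the expected weights of the rows and of the columns of $X$. By symmetry, assume that the rows contribute $g'\ge g/2$ to $g$. Change every row marginal to $\mu_u+\mu_u(1-\mu_u)$, or every row marginal to $\mu_u-\mu_u(1-\mu_u)$. In both cases, round all vertices independently and apply \eqref{eq:amgm} and Jensen's inequality. Averaging the two bounds gives
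\[
\sum_{uv\in E}\mu_u\mu_v\le\sqrt\beta\left(\sqrt{\alpha+g'}+\sqrt{\alpha-g'}\right)
\le(\alpha+\beta)\left(1-\frac{g'^2}{8\alpha^2}\right)\le\alpha+\beta-\frac{g^2}{32W}.
\]

Next we deduce that adjacent vertices are correlated. Applying $e\le w$ to the level sets of $\mu$ gives the last inequality in
\[
\alpha+\beta-B\le\E e(X)\le\sum_{uv\in E}\min\{\mu_u,\mu_v\}\le\alpha+\beta .
\]
Name the endpoints of each edge so that $\mu_v\le\mu_u$. Let $q_{uv}=\Pr[v\in X,u\notin X]$ and $\pi_{uv}=\mu_v(1-\mu_u)$. The two displays imply $\sum q_{uv}\le B$ and $\sum\pi_{uv}\ge g^2/(32W)-B$. Relative entropy dominates squared Hellinger distance, so the mutual information satisfies
\[
\mathrm I(X_u;X_v)\ge(\sqrt{\pi_{uv}}-\sqrt{q_{uv}})^2\ge\pi_{uv}/2-q_{uv}.
\]
There are no parallel edges, so the sum over ordered pairs of vertices obeys
\[
\sum_u\sum_v\mathrm I(X_u;X_v)\ge\frac{g^2}{32W}-3B\ge\frac{g^2}{64W}\ge\zeta\Phi^2,
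\qquad\text{where }\zeta=\Theta\left(\frac{d^2}{W\log^2n}\right).
\]
Thus some $u$ with $\mathrm H(X_u)>0$ has $\sum_v\mathrm I(X_u;X_v)\ge\zeta\Phi\,\mathrm H(X_u)$.

Finally, we prove $\log|\cG|\le(3/\zeta)\log(1+\Phi)$ by induction on $|\cG|$. It is trivial for one member. Otherwise, conditioning on $X_u$ splits $\cG$ into two smaller families and lowers $\Phi$ by at least $\zeta\Phi\,\mathrm H(X_u)$ in expectation. By concavity and $\Phi\ge1/2$,
\[
\log|\cG|\le\mathrm H(X_u)+\frac3\zeta\log\bigl(1+\Phi-\zeta\Phi\,\mathrm H(X_u)\bigr)\le\frac3\zeta\log(1+\Phi).
\]
Since $\Phi\le2n$, the lemma follows.
\end{proof}

For $X\ne\emptyset$, let $\theta(X)=\gap(X)/w(X)+1/d^2$. For an interval $J$ of stream positions, let $p_J=|J|/m$, and let $e_J(X)$ count the edges of $E(X)$ that arrive in $J$.

\begin{lemma}\label{lem:sample}
For every constant $c$ there is $\xi=\Theta(\log^3n)$ such that the following hold whenever $d\ge1$.
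\begin{enumerate}
\item[(i)] $\sum_{X\ne\emptyset}\exp\bigl(-\xi w(X)\sqrt{\theta(X)}/d\bigr)\le n^{-c}$.
\item[(ii)] With probability at least $1-n^{-c}$, all intervals $J$ and sets $X$ satisfy
\[
|e_J(X)-p_Je(X)|\le p_J\gap(X)/4+\xi w(X)/d .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Round $w(X)$ and $\theta(X)$ up to powers of two, $W$ and $\vartheta$. This divides the nonempty sets into $O(\log^2n)$ classes. We give each $X$ a \emph{center} $X^\circ$ with
\[
w(X\sd X^\circ)\le64W\sqrt\vartheta,\qquad w(X^\circ)\le W,\qquad\gap(X^\circ)\le\vartheta W .
\]
If $\vartheta\ge1/2$, take $X^\circ=\emptyset$. Otherwise, take as centers a maximal subfamily of the class with pairwise distances above $64W\sqrt\vartheta$. By Lemma~\ref{lem:packing}, there are $\exp(O(W\log^3(n)/d^2))$ of them. In this second case $|S||T|\ge e(X)\ge w(X)/2\geq a|S|/2$, so $S\neq\emptyset$, $|T|\ge a/2$, and $W\ge d^2/2$.

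In both cases $W\sqrt\vartheta/d\ge1/2$ and $|X\sd X^\circ|\le64W\sqrt\vartheta/d$. As $\sqrt\vartheta\ge1/d$, the class has $\exp(O(W\sqrt\vartheta\log^3(n)/d))$ members. This proves (i).

For (ii), fix $J$, write $p=p_J$, and let $\xi_0$ be a large multiple of $\log^3n$. Apply Theorem~\ref{thm:tools}(A) to $E(X^\circ)$ for each nonempty center, with $t=\xi_0W/d^2$. The deviation is $O(\xi_0W/d)$. Since $\gap$ is nonnegative and submodular,
\begin{align*}
|E(X)\sd E(X^\circ)|&\le e(X\cup X^\circ)-e(X\cap X^\circ)\\
&\le w(X\sd X^\circ)+\gap(X)+\gap(X^\circ)=O(W\sqrt\vartheta).
\end{align*}
Apply (A) to $E(X)\setminus E(X^\circ)$ and $E(X^\circ)\setminus E(X)$, with $t=\xi_0W\sqrt\vartheta/d$. The total deviation for $X$ is
\[
O\left(\sqrt{p\vartheta W\cdot\xi_0W/d}+\xi_0W/d\right)\le p\,\theta(X)w(X)/4+O(\xi_0w(X)/d).
\]
This is the claimed bound when $\xi$ is a large multiple of $\xi_0$. Our choices of $t$ allow a union bound over all centers, sets and intervals.
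\end{proof}

\subsection{The Single-pass Algorithm}
We may assume $n^{-2}\le\eps\le1/2$, since for smaller $\eps$ the graph fits in memory. Let $X^*=(S^*,T^*)$ be a densest subgraph and $z^*=\sqrt{|S^*|/|T^*|}$. Algorithm~\ref{alg:stream} is given a guess $Z\in[1/\sqrt n,1]$, and is meant for the case $Z/2\le z^*\le Z$. We remove the guess in Section~\ref{sec:guess}. For a large constant $C$, set
\[
M=\left\lceil\frac{Cn\xi\log n}{\eps^{3/4}}\right\rceil,\qquad K=\lceil1/\sqrt\eps\,\rceil,\qquad
\cZ=\left\{\frac{Zi}{2K}:i=K,\dots,2K\right\}.
\]

\begin{algorithm}[ht]
\caption{One pass over a randomized stream, for a fixed guess $Z$}\label{alg:stream}
\begin{algorithmic}[1]
\State Store the first $M$ edges. Let $U$ consist of all columns and the $\min\{n,\lceil16nZ^2\rceil\}$ rows of largest degree among these edges.
\For{each edge of $E(U)$ in stream order, starting with the stored ones}
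\State Append the edge to a buffer.
\State If the buffer has $M$ edges, move them into a new level-$0$ summary with zero counters.
\While{two summaries have the same level}
\State Merge them by uniting their edges and adding their counters, and apply \textsc{Halve}.
\EndWhile
\EndFor
\State For $z\in\cZ$, let $F_z(X)$ be the sum of $f_z(X)$ over the remaining summaries, plus the number of buffered edges inside $X$.
\State \Return $z\in\cZ$ and a nonempty $X\subseteq U$ maximizing $F_z(X)/w_z(X)$
\end{algorithmic}
\end{algorithm}

The last line uses the same flow computation as Lemma~\ref{lem:owner}. The first line implements the peeling step of \cite{MP26} on a prefix of the stream. The degree bound in its analysis appears in~\cite{MPQR25}.

\begin{lemma}\label{lem:filter}
For every $z\in\cZ$ we have $w(U)=O(nd)$. If $z^*\le Z$, then whp $X^*\subseteq U$.
\end{lemma}
\begin{proof}
Here $d=b$, and $U$ has $O(nz^2)$ rows, each of weight $b/z^2$. This gives the first claim.

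Deleting a row from $X^*$ leaves at most $\rho\sqrt{(|S^*|-1)|T^*|}$ edges. So each row of $S^*$ has degree at least $\rho/(2z^*)\ge a_0:=\rho/(2Z)$. If $r$ rows have degree at least $a_0/2$, then $ra_0/2\le\rho\sqrt{rn}$, that is, $r\le16nZ^2$. This settles the case $m\le M$. Otherwise $a_0M/m\ge M/(2n)$ is at least a large multiple of $\log n$. By Theorem~\ref{thm:tools}(A), whp every row of degree at least $a_0$ has more stored edges than every row of degree below $a_0/2$.
\end{proof}

\begin{lemma}\label{lem:memory}
Whp, Algorithm~\ref{alg:stream} uses $O(M\log n)$ words.
\end{lemma}
\begin{proof}
It holds $O(\log n)$ summaries at a time, each with $O(n/\sqrt\eps)$ counters. The number of edges in a new level-$\ell$ summary is binomial with parameters $2^\ell M$ and $2^{-\ell}$, and hence is at most $2M$ whp. The space for owners is reused for each $z$.
\end{proof}

\begin{lemma}\label{lem:error}
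Whp, $|F_z(X)-e(X)|\le(\gap_z(X)+\eps w_z(X))/4$ for all $z\in\cZ$ and $X\subseteq U$.
\end{lemma}
\begin{proof}
Fix $z$. If \textsc{Halve} is never called, then $F_z=e$. Otherwise $M\le e(U)\le w(U)=O(nd)$, so
\begin{equation}\label{eq:dlarge}
d\ge\xi\eps^{-3/4}.
\end{equation}
Condition on a stream satisfying Lemma~\ref{lem:sample}(ii). This fixes $U$ and the sequence of merges. Cut the stream each time the buffer fills. Every summary then corresponds to an interval $J$, and we write $f_J$ for its function. We treat the whole stream as one more interval, with $p_J=1$ and $f_J=F_z$.

By \eqref{eq:increment}, $f_J(X)-e_J(X)$ is a sum of independent signs whose coefficients depend only on earlier signs. Let $V_J(X)$ be the sum of the squared coefficients, an integer bounded by $\poly(n)$. Apply Theorem~\ref{thm:tools}(B) with $v$ ranging over powers of two, and use Lemma~\ref{lem:sample}(i) for the union bound. Whp, for all these $J$ and all nonempty $X\subseteq U$,
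\begin{equation}\label{eq:mart}
|f_J(X)-e_J(X)|^2\le4V_J(X)\cdot\xi w(X)\sqrt{\theta(X)}/d .
\end{equation}
The rest of the argument is deterministic. Put
\[
g(X)=\gap(X)+\eps w(X),\qquad\Delta_J(X)=p_Jg(X)+\xi w(X)/d .
\]
We show by induction over the merges that $|f_J-e_J|\le\Delta_J/4$ on all subsets of $U$. Level-$0$ summaries are exact.

\emph{One merge.} Consider the merge that creates a level-$j$ summary for $J$. Let $p=p_J$ and $\beta=p\eps+2\xi/d$, and let $f$ be the merged function before halving. The induction hypothesis for the two halves and Lemma~\ref{lem:sample}(ii) give
\[
|f(X)-pe(X)|\le p\gap(X)/2+\beta w(X).
\]
Thus $\lambda\le p+\beta$ in Lemma~\ref{lem:owner}, and
\[
2^{j-1}\out(X)\le3p\gap(X)+4\beta w(X)\le8\Delta_J(X).
\]
So the squared coefficients of this call to \textsc{Halve} sum to $4^{j-1}\out(X)\le2^{j+2}\Delta_J(X)$.

\emph{All merges in an interval.} Let $\ell$ be the highest level of a summary contributing to $f_J$. The contributing summaries of level $j$ have disjoint intervals inside $J$, and there are fewer than $2^{\ell+1-j}$ of them. Therefore
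\[
V_J(X)\le\sum_{j=1}^{\ell}2^{j+2}\left(p_Jg(X)+2^{\ell+1-j}\xi w(X)/d\right)=O(2^\ell\log n)\,\Delta_J(X).
\]
Lemmas~\ref{lem:sample}(ii) and~\ref{lem:filter} give $2^\ell M\le e_J(U)=O(p_Jnd+\xi n)$, and so $2^\ell=O(p_Jnd/M)$. By \eqref{eq:dlarge} we have $1/d^2\le\eps$, whence $w(X)\sqrt{\theta(X)}\le\sqrt{w(X)g(X)}\le g(X)/\sqrt\eps$. Substituting into \eqref{eq:mart},
\begin{equation}\label{eq:key}
|f_J(X)-e_J(X)|^2\le O\left(\frac{n\xi\log n}{M\sqrt\eps}\right)\Delta_J(X)\,p_Jg(X)\le\frac{\eps^{1/4}}{32}\,\Delta_J(X)\,p_Jg(X)
\end{equation}
for large $C$. Since $p_Jg\le\Delta_J$, this completes the induction.

For the whole stream, \eqref{eq:dlarge} gives $\Delta_J\le g+\eps^{3/4}w\le2\eps^{-1/4}g$. Then \eqref{eq:key} bounds the squared error by $g(X)^2/16$.
\end{proof}

\subsection{Removing the Guess}\label{sec:guess}
\begin{theorem}\label{thm:upper}
For every $\eps\in(0,1)$, there is a polynomial-time algorithm that makes one pass over a randomized stream, uses $O(n\log^6(n)/\eps^{3/4})$ words, and whp outputs a $(1+\eps)$-approximate directed densest subgraph.
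\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:stream} in parallel for all powers of two $Z\in[1/\sqrt n,1]$, both on the input and with the roles of rows and columns exchanged. Output the returned set with the largest ratio $F_z(X)/w_z(X)$. The memory bound follows from Lemma~\ref{lem:memory}; we abort if it is exceeded.

By symmetry assume $z^*\le1$. Some run has $Z/2\le z^*\le Z$. In that run $X^*\subseteq U$, and some $z\in\cZ$ has $t=z/z^*\in[1,1+\sqrt\eps]$. Then
\[
w_z(X^*)=e(X^*)(t+1/t)/2\le(1+\eps/2)e(X^*).
\]
By Lemma~\ref{lem:error}, $F_z(X^*)/w_z(X^*)\ge1-7\eps/8$. Apply the same lemma to the output $X$, with its own value of $z$:
\[
1-\frac{7\eps}8\le\frac{F_z(X)}{w_z(X)}\le1-\frac{3\gap_z(X)}{4w_z(X)}+\frac\eps4 .
\]
Hence $\gap_z(X)\le\frac32\eps w_z(X)$, and $X$ has density at least $(1-3\eps/2)\rho$. Running with $\eps/3$ in place of $\eps$ proves the theorem.
\end{proof}

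\section{A Matching Lower Bound}
\begin{theorem}\label{thm:lower}
There is a constant $\eps_0>0$ such that the following holds for $1/n\le\eps\le\eps_0$. Any single-pass algorithm that, on a randomized stream of any $n$-vertex graph, outputs a $(1+\eps)$-approximate directed densest subgraph with probability at least $2/3$ uses $\tilde\Omega(n/\eps^{3/4})$ bits.
\end{theorem}

Our graph contains many gadgets. Solving one requires predicting the signs of inner products with an unknown vector, as in the lower bounds of \cite{ACK16,LNSW26}. The difficulty in random order is that the part of the graph selecting the relevant gadget cannot be postponed to the end of the stream. We therefore make all gadgets almost tied, so that a change too small to be noticed early selects the winner.

If $\eps>(\log n)^{-900}$, it suffices to prove an $\Omega(n)$ bound. Take a star with a random set of $\lfloor n/2\rfloor$ leaves. A correct output determines that set up to $O(\eps n)$ vertices, which takes $\Omega(n)$ bits.

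From now on $\eps\le(\log n)^{-900}$, and all parameters are local to this section. Let $\Lambda$ be an odd integer in $[\log n,\log n+2]$, and let $k$ be the largest odd integer with $\Lambda^{14}k^8\le1/\eps$. For large $n$ we have $k\ge\Lambda^{100}$. Set
\begin{gather*}
D=2k^6,\quad N=\Lambda^8k^7,\quad h=4\Lambda k^3,\quad K=\Lambda^9k,\quad s=Kh,\quad L=\lfloor k^3/\Lambda^{15}\rfloor,\\
\kappa=\frac{Ds}{4N}=2\Lambda^2k^3,\quad R=100s/\kappa,\quad p=\lceil k/\Lambda^3\rceil,\quad\eta=k^5/\Lambda^6 .
\end{gather*}
We will use that $p,k^3=o(h)$, that $h,L=o(\kappa)$, that $L\kappa,Rs,s^2/N=o(D)$, and that $Ls=O(N/\Lambda^{13})$. The quantities $\eps DN$, $\kappa h^2/s$, $Ds^3/N^2$, $ph$ and $s$ are all $O(\eta)$.

\subsection{An Ideal Objective}
The graph consists of $\lfloor n/(5N)\rfloor\ge1$ disjoint components and some isolated vertices. Its rows and columns are distinct vertices. Each component has a \emph{core} of $2N$ rows and $2N$ columns, and four ordered sets of further vertices:
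\begin{itemize}
\item rows $A$, rows $B$ and columns $C$, each divided into $L$ \emph{layers} $A_i,B_i,C_i$ of size $s$;
\item a set $Y$ of $3Ls$ columns.
\end{itemize}
These sets are divided into consecutive \emph{pairs} $t=\{t^+,t^-\}$. Each row pair has a sign $\sigma_t$, and the row $t^{\sigma_t}$ is \emph{preferred}. Signs are independent and uniform in $A$, and positive in $B$. Let $A^{(i)}$ consist of the layers before $A_i$ and the preferred half of $A_i$. Define $B^{(i)}$ in the same way.

Consider a set $X$ made of the core and of subsets $A'\subseteq A$, $B'\subseteq B$, $C'\subseteq C$, $Y'\subseteq Y$. We first specify the number of edges we would like it to have, using four ingredients.

\paragraph{Weights.}
Let $\phi(t)=\sqrt t+s^2/(32t^{3/2})$, $\phi_0=\phi(N)$, and $t_i=N+(i-\frac12)s$. A vertex in layer $i$ has weight
\[
\omega_i=\bigl(\phi(t_i+s/2)-\phi(t_i-s/2)\bigr)/s .
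\]
Both columns in pair number $t$ of $Y$ have weight $(\sqrt{N+2t}-\sqrt{N+2t-2})/2$. If $U_0$ consists of the first $i-1$ layers and half of layer $i$, then Taylor expansion gives
\begin{equation}\label{eq:taylor}
\phi_0+\omega(U_0)=\sqrt{t_i}+O(s^4N^{-7/2}),\qquad\omega_i=\frac1{2\sqrt{t_i}}+O(s^2N^{-5/2}).
\end{equation}

\paragraph{Gadgets.}
Divide each $C_j$ into $K$ consecutive \emph{groups} of $h$ columns, numbered $1,\dots,K$. \emph{Gadget $(i,j)$} joins $A_i$ to the group $r\equiv i\pmod K$ of $C_j$. For each of its row pairs $t$ and column pairs $c$, it has a value $M_{ct}\in\{-1,0,1\}$, and it gives the entry $(t^\alpha,c^\beta)$ weight $(1+\alpha\beta M_{ct})/2$. The zeros of $M$ are fixed in Section~\ref{sec:realize}. The other values are independent uniform signs. The \emph{score} of $c$ in the gadget is $m_c=\sum_tM_{ct}\sigma_t$.

For $u\in A$ and $v\in C$, let $Q_{uv}$ be the gadget weight of $(u,v)$, taken as zero outside gadgets, minus $h/(2s)$. For $v$ in group $r$, let $o_v=(h(2r-1)-s)/4$. Put
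\[
Q(A',C')=\sum_{u\in A',\,v\in C'}Q_{uv}+\sum_{v\in C'}o_v .
\]
A column has total weight $s/2$ in each of its gadgets. For $v$ in group $r$ and $x=(i-r)\bmod K$, counting these gadgets gives
\begin{equation}\label{eq:saw}
Q(A^{(i)},\{v\})=\begin{cases}h(K-2x)/4&\text{if }x\ne0,\\ \beta m_c/2&\text{if }x=0\text{ and }v=c^\beta.\end{cases}
\end{equation}
These values have magnitude at most $s/4$ and sum to zero over each column layer. For a fixed row $u$, the values $Q_{uv}$ also sum to zero over each column layer, and their magnitudes sum to at most $h$.

\paragraph{Links.}
Order $B\cup C$ as follows: the preferred half of $B_1$, then $C_1$, the other half of $B_1$, the preferred half of $B_2$, then $C_2$, and so on. \emph{Link} every row of $B_i$ to every column of $C_j$ with $|i-j|\le R$. An \emph{inversion} is a link whose later endpoint is in $X$ and whose earlier endpoint is not. Let $\Inv(X)$ count the inversions.

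\paragraph{The target.}
Choose uniformly a component and a gadget $(i^*,j^*)$ in it with $2\le i^*\le j^*<L$. In that component, let
\[
P(X)=p\bigl(|X\cap A_{i^*-1}|-|X\cap A_{i^*+1}|+|X\cap C_{j^*-1}|-|X\cap C_{j^*+1}|\bigr).
\]
In the other components let $P=0$.

\medskip
Let $\pref(X)$ be the number of preferred rows in $A'\cup B'$ minus the number of its other rows. The ideal edge count is
\begin{align}
e^\circ(X)={}&D(\phi_0+\omega(A'))(\phi_0+\omega(C'))+D(\phi_0+\omega(B'))(\sqrt N+\omega(Y'))\notag\\
&+\frac\kappa2(\pref(X)-s)+Q(A',C')-\frac{(s-h)^2}{16}-\Inv(X)+P(X).\label{eq:ideal}
\end{align}

\subsection{Realizing the Objective by a Graph}\label{sec:realize}
The function $e^\circ$ is a polynomial of degree two in the indicators of the vertices. We realize its terms one degree at a time.

\paragraph{Constant term.}
This term is $2DN-\Theta(s^2)$. On the core, take a $D$-regular bipartite circulant graph whose nontrivial singular values are $o(D)$. A random set of $D$ shifts works, by Hoeffding's inequality for its Fourier coefficients. Delete edges, one perfect matching after another, until their number is the constant term rounded down. Each vertex loses $o(D)$ edges.

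\paragraph{Linear terms.}
Every linear coefficient is $(\frac12+o(1))D$. It is the sum of an integer and a term from the first line of \eqref{eq:ideal}, which is the same for both vertices of a pair. Within each of $A,B,C,Y$, round the prefix sums of these terms over pairs and take differences. This gives integer coefficients. Join each vertex to an independent, uniformly random set of that many core vertices on the opposite side. We call these edges \emph{attachments}.

\paragraph{Quadratic terms.}
Every link is an edge. Apart from gadget weights, what remains is the coefficient $D\omega(u)\omega(v)-h/(2s)$ on $A\times C$ and $D\omega(u)\omega(v)$ on $B\times Y$. Both are $(1+o(1))\kappa/s$. For a column pair $c$ and a row layer $i$, let $f^*(c,i)$ be $s/2$ times this coefficient. Round the two-dimensional prefix sums of $f^*$ down and take mixed differences. This gives integers $f(c,i)$ whose sum over any rectangle is within $2$ of that of $f^*$.

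Independently for each $(c,i)$, choose $f(c,i)$ row pairs of the layer uniformly at random. Put \emph{filler} of weight $1$ on the four entries between each of them and $c$. If $(c,i)$ lies in a gadget, choose $2f(c,i)$ row pairs $t$ instead, use filler of weight $1/2$, and set $M_{ct}=0$ for them. The filler and gadget weights of every entry now add up to $0$ or $1$, so they define a simple graph.

Let $\Xi$ be the filler matrix minus its expectation. Whp,
\begin{equation}\label{eq:noise}
\|\Xi\|=O(k^3),\qquad\Bigl|\sum_{v\in J}\Xi_{uv}\Bigr|=O(k^3),\qquad\sum_{v\in J'}|\Xi_{uv}|=O(\kappa/\Lambda)
\end{equation}
for all rows $u$ and column intervals $J,J'$ with $|J'|\le3s/\Lambda$. The first bound is Theorem~\ref{thm:tools}(C): the independent blocks have norm $O(\sqrt\kappa)$, and both variance sums have norm $O(L\kappa)$. The other two are Chernoff bounds. We fix one such filler and use it in every component.

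\begin{lemma}\label{lem:realize}
Let $X_0$ consist of the core, sets $A^{(i)}$ and $B^{(i')}$, and at most five intervals of columns. Let $F$ be a union of two column intervals, each of length at most $3s/\Lambda$. If $X$ contains the core and differs from $X_0$ in $n_r$ rows and in $n_c$ columns outside $F$, then
\[
|e(X)-e^\circ(X)|\le O(s)+o(\kappa)n_r+o(h)n_c .
\]
\end{lemma}
\begin{proof}
The rounding errors total $O(1)$ on $X_0$. Changing the columns first adds $O(1)$ per column. Changing the rows then adds $O(L)=o(\kappa)$ per row.

It remains to sum $\Xi$ over $X$. Each column of $\Xi$ sums to zero on every layer and has equal entries on the two rows of a pair. Hence it sums to zero on the rows of $X_0$, and only the $n_r$ changed rows contribute. By \eqref{eq:noise}, they contribute $O(k^3n_r)$ against the columns of $X_0$ and $O(\kappa n_r/\Lambda)$ against the changed columns in $F$. Against the other changed columns they contribute $O(k^3\sqrt{n_rn_c})=o(h)(n_r+n_c)$.
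\end{proof}

\subsection{Structure of Near-optimal Solutions}
For a set $X=(S,T)$, let $\Gamma(X)=e(X)-D\sqrt{|S||T|}$ and $y_c=\mathbf 1[c^+\in X]-\mathbf 1[c^-\in X]$.

\begin{lemma}\label{lem:structure}
\leavevmode
\begin{enumerate}
\item[(i)] Let $X$ lie in one component and contain its core. Choose $i,j\in\{1,\dots,L\}$ with $(i-1)s\le|A'|\le is$ and $(j-1)s\le|C'|\le js$. Then
\[
\Gamma(X)\le\pi+\tfrac12\textstyle\sum_cy_cm_c+O(\eta),
\]
where the sum is over gadget $(i,j)$. Here $\pi=2ps$ if this gadget is the target, and $\pi=3ps/2$ otherwise.
\item[(ii)] Some $X$ in the target component contains its core and has $\Gamma(X)\ge2ps+\frac12\sum_c|m_c|-O(\eta)$, where the sum is over the target gadget.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), choose $i'$ for $B'$ as $i$ was chosen for $A'$. Call the group of gadget $(i,j)$ \emph{active}. We compare $X$ with the set $X_0$ consisting of:
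\begin{itemize}
\item the core, $A^{(i)}$, $B^{(i')}$, and the first $|Y'|$ columns of $Y$;
\item the layers before $C_j$, the $(K-1)/2$ inactive groups of $C_j$ on which \eqref{eq:saw} is positive, and the first half of the active group.
\end{itemize}
Note that $X_0$ contains exactly half of $C_j$. Call the vertices of $X\sd X_0$ \emph{misplaced}. For a vertex $v$ of $A$, $B$ or $C$, let $r_v$ be the distance from its layer to $i$, $i'$ or $j$, respectively. Let $n_1$ count the misplaced inactive columns in $C_j$. Call the misplaced columns in $C\setminus C_j$ \emph{outer}, and let $n_2$ count them. We bound the terms of \eqref{eq:ideal} and charge the changes to misplaced vertices.

\emph{Weights.} Let $U$ be one of $A',B',C'$, let $U_0$ be its counterpart in $X_0$, and let $\delta_U=|U|-|U_0|\in[-s/2,s/2]$. Weights decrease by $(1+o(1))s/(4N^{3/2})$ per layer. Together with \eqref{eq:taylor}, this gives
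\[
\phi_0+\omega(U)-\sqrt{N+|U|}\le-(1-o(1))\frac{s}{4N^{3/2}}\sum_{v\in U\sd U_0}r_v+\frac{\delta_U^2}{8N^{3/2}}+O(s^3N^{-5/2}).
\]
Similarly, $\sqrt N+\omega(Y')\le\sqrt{N+|Y'|}$, with a loss of $\Omega(sN^{-3/2}/\Lambda)$ for each misplaced column more than $s/\Lambda$ positions from position $|Y'|$. Every factor in the first line of \eqref{eq:ideal} is $(1+o(1))\sqrt N$. Replace the factors by these square roots one at a time, and use the Cauchy--Schwarz inequality
\begin{equation}\label{eq:cs}
\sqrt{(N+|A'|)(N+|C'|)}+\sqrt{(N+|B'|)(N+|Y'|)}\le\sqrt{|S||T|}.
\end{equation}
It follows that the first line of \eqref{eq:ideal} is at most
\[
D\sqrt{|S||T|}-(1-o(1))\kappa\sum_{\substack{v\in A\cup B\cup C\\ \text{misplaced}}}r_v+(1+o(1))\frac{\kappa}{2s}\sum_U\delta_U^2-\Omega(h)\,n_3+O(\eta),
\]
where $n_3$ counts the distant misplaced columns of $Y$. For $A'$ and $B'$, the $\delta_U^2$ term is at most $(1+o(1))\kappa/4$ per misplaced row. For $C'$, we have $|\delta_U|\le\min\{s,h+n_1+n_2\}$, so it is $O(\eta+\kappa n_1^2/s+\kappa n_2)$.

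\emph{Preferences and target.} We have $\pref(X_0)=s$. A misplaced row changes the preference term by $-\kappa/2$ if $r_u=0$, and by at most $\kappa/2$ otherwise. Also $P(X_0)\le\pi$, and each misplaced vertex changes $P$ by at most $p$. For the active group this totals $O(\eta)$.

\emph{Gadgets.} On the inactive columns of $C_j$, the magnitudes in \eqref{eq:saw} are odd multiples of $h/4$, each taken by $2h$ columns. The $q$-th smallest is thus at least $\max\{h/4,q/8\}$. Hence
\[
Q(A^{(i)},C')\le\frac{(s-h)^2}{16}+\frac12\sum_cy_cm_c-\max\left\{\frac{hn_1}4,\frac{n_1^2}{16}\right\}+\frac{sn_2}4 .
\]
Full column layers cancel in each row of $Q$. So replacing $A^{(i)}$ by $A'$ adds at most $\sum|Q_{uv}|$, taken over misplaced $u\in A$ and over columns $v$ that are outer or in $C_j$. Charge such a term to $u$ if $r_v\le r_u$, and to $v$ otherwise. A row is charged at most $(2r_u+1)h$. A column has a gadget in every $K$-th row layer, so an outer column is charged at most $s/2+2hr_v$.

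\emph{Links.} Suppose that $n^-$ outer columns precede $C_j$, that $n^+$ follow it, and that $x$ of all these have $r_v\ge R$. By the choice of $j$, at least $n^-$ columns in layers $j$ and later belong to $X$. So if $n^->0$, each of the $s$ rows of $B$ between $C_{j-1}$ and $C_j$ lies in at least $n^--x$ inversions, whether or not it belongs to $X$. Symmetrically, if $n^+>0$, each of the $s$ rows between $C_j$ and $C_{j+1}$ lies in at least $n^+-x$ inversions. Therefore
\[
\Inv(X)\ge sn_2-2sx\ge\sum_{v\text{ outer}}(s-\kappa r_v/50).
\]

\emph{Adding the charges.} Apply Lemma~\ref{lem:realize}, with $F$ made of the active group and the columns of $Y$ within $s/\Lambda$ of position $|Y'|$. Beyond $\pi+\frac12\sum y_cm_c+O(\eta)$, the contributions to $\Gamma(X)$ are at most the following:
\begin{center}
\begin{tabular}{ll}
a misplaced row with $r_u=0$ & $-\kappa/4+o(\kappa)$\\
a misplaced row with $r_u\ge1$ & $-(1-o(1))\kappa r_u+3\kappa/4$\\
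an outer column & $-s/4+O(\kappa)-(49/50-o(1))\kappa r_v$\\
the $n_1$ columns of $C_j$ together & $-\max\{hn_1/4,n_1^2/16\}+o(hn_1+n_1^2)$\\
the $n_3$ columns of $Y$ together & $-\Omega(h)n_3+o(h)n_3$
\end{tabular}
\end{center}
None of these is positive, which proves (i).

For (ii), let $(i,j)$ be the target. Take $A'=A^{(i)}$ and $B'=B^{(j)}$. Take $C'$ as in $X_0$, but from each active pair take the column with the larger value in \eqref{eq:saw}. Let $Y'$ be a prefix of even length within $1$ of $t_j^2/t_i-N$, which exists because $i\le j$. There are no inversions, $\pref(X)=s$, and $P(X)=2ps$. Moreover, \eqref{eq:cs} is tight up to $O(1/N)$. The claim follows from \eqref{eq:taylor}, \eqref{eq:saw} and Lemma~\ref{lem:realize}.
\end{proof}

\begin{lemma}\label{lem:decode}
Whp over the graph, every $(1+\eps)$ approximation satisfies, on the target gadget,
\begin{equation}\label{eq:success}
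\sum_c(|m_c|-y_cm_c)=O(\eta).
\end{equation}
\end{lemma}
\begin{proof}
Whp every core vertex receives $o(D)$ attachments, and every gadget has $\sum_c|m_c|=O(h\sqrt{s\Lambda})=o(ps)$. By Lemma~\ref{lem:structure}(ii), $\rho\ge D$. By Cauchy--Schwarz, the restriction of a solution to some component is at least as dense as the solution. Let $X=(S,T)$ be that restriction.

The norm of a nonnegative matrix is at most the geometric mean of its largest row sum and largest column sum. So the adjacency matrix of the component is $D/(2N)$ times the all-ones matrix on the core, plus a matrix of norm $o(D)$. Thus $\rho\le(1+o(1))D$. Since $X$ has density $(1-o(1))D$, it also follows that $S$, $T$ and their intersections with the core all have size $(2+o(1))N$. Adding the $x=o(N)$ missing core vertices adds at least $(1-o(1))Dx$ edges and raises $\sqrt{|S||T|}$ by $(\frac12+o(1))x$. This does not lower the density, so we may assume that $X$ contains the core.

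The density of a set containing the core is $D+\Gamma/\sqrt{|S||T|}$, where $\sqrt{|S||T|}=2N(1+O(\Lambda^{-13}))$. Both $ps/\Lambda^{13}$ and $\eps DN$ are $O(\eta)$. Comparing $X$ with the set in Lemma~\ref{lem:structure}(ii) therefore gives $\Gamma(X)\ge2ps+\frac12\sum|m_c|-O(\eta)$. In part (i), this forces the gadget $(i,j)$ of $X$ to be the target, and then yields \eqref{eq:success}.
\end{proof}

\subsection{From Streaming to Communication}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a random partition of the input, as in~\cite{CCM16}. Give each edge to Alice independently with probability $\tau=\Lambda^{-5}$, and to Bob otherwise. Alice's edges in random order, followed by Bob's in random order, form a randomized stream. An algorithm with $\mathcal S$ bits of memory thus gives a protocol with one $\mathcal S$-bit message, after which \eqref{eq:success} holds with probability at least $2/3-o(1)$. A nonzero $M_{ct}$ creates one edge at $c^+$ and one at $c^-$. We index their assignment coins by $(t,c^\pm)$, so that the coins are independent of $M$.

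\paragraph{Hiding the target.}
If a vertex has $\ell$ attachments, Alice sees a uniformly random set of $\mathrm{Bin}(\ell,\tau)$ core vertices. The $\chi^2$-divergence of $\mathrm{Bin}(\ell,\tau)$ from $\mathrm{Bin}(\ell+1,\tau)$ is $\tau/((1-\tau)(\ell+1))$. By the triangle inequality for Hellinger distance, changing $\ell=\Theta(D)$ by $x=o(D)$ changes her view by $O(\tau x^2/D)$ in squared Hellinger distance.

The term $P$ changes the counts of $4s$ vertices by $p$. Given the signs, its total effect is $O(\tau sp^2/D)=O(1/\Lambda)$. We may therefore draw Alice's attachments as if $P=0$, and then draw Bob's from their original conditional law given hers, the signs and the target (arbitrarily where this law is undefined). The probability of \eqref{eq:success} changes by $o(1)$. We work in this modified experiment.

\paragraph{Hiding the signs.}
Flipping $\sigma_t$ changes two attachment counts by $\kappa$, and $\tau\kappa^2/D=O(1/\Lambda)$. So the two possible laws of Alice's attachments at a pair of $A$ share a part of mass $1-O(\Lambda^{-1/2})$. We generate these attachments by first declaring each pair \emph{masked} independently with that probability. At masked pairs we draw from the common part, independently of $\sigma_t$.

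Call a nonzero $M_{ct}$ \emph{secret} if $t$ is masked and Alice holds both of its edges. Let $\Pi$ consist of Alice's attachments and private randomness, the masks, the unmasked signs, the assignment coins of all edges other than attachments, and the non-secret values of $M$. Given $\Pi$, the secret values, the masked signs and the target are independent and uniform. The message is a function of $\Pi$ and the secret values. Bob's output depends on the secret values only through the message.

\paragraph{A correct output predicts the secret values.}
In the target gadget write $m_c=u_c+z_c$, where $z_c$ collects the secret terms. Condition on the target, the signs and the masks. Whp a $1-o(1)$ fraction of the pairs of $A_{i^*}$ is masked. The pairs $(u_c,z_c)$ are then independent over $c$. Given also the assignment coins, $u_c$ and $z_c$ are independent sums of uniform signs. Whp they have $(1+o(1))s/2$ and $(1+o(1))\tau^2s/2=(2+o(1))k^4$ terms, respectively.

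Call $c$ \emph{close} if $|u_c|\le k^2/\Lambda$. By the Berry--Esseen theorem, this has probability $(c_1+o(1))\Lambda^{-6}$ for a constant $c_1>0$. Let $Z=\sum_{c\text{ close}}|z_c|$. Its conditional mean is $(1+o(1))Z_0$, for a fixed number $Z_0=\Theta(hk^2/\Lambda^6)=\Theta(\Lambda\eta)$. Its conditional variance is $O(hk^4)=o(Z_0^2)$. Hence $\E|Z-Z_0|=o(Z_0)$. Also $\E\sum_{c\text{ close}}|u_c|=O(\eta)$.

Every term of \eqref{eq:success} is nonnegative. So when \eqref{eq:success} holds,
\[
\sum_{c\text{ close}}y_cz_c\ge Z-2\sum_{c\text{ close}}|u_c|-O(\eta).
\]
The left side is always at least $-Z$. Consequently,
\begin{equation}\label{eq:corr}
\E\sum_{c\text{ close}}y_cz_c\ge(1/3-o(1))Z_0=\Omega(\Lambda\eta).
\end{equation}

\paragraph{A short message does not.}
For a secret value, let $v_{ct}=\E[M_{ct}\mid\Pi,\text{message}]$. By Pinsker's inequality and subadditivity of entropy, the sum of $v_{ct}^2$ over all gadgets has expectation at most $2\mathcal S$. The target is uniform among $\Theta(nL^2/N)$ gadgets, so its share has expectation $O(\mathcal SN/(nL^2))$.

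Condition on $\Pi$, the message, the signs, the target and Bob's randomness. This fixes $y_c$ and $u_c$, and leaves $z_c$ with mean $\sum_tv_{ct}\sigma_t$. The masked signs are uniform and independent of $\Pi$, the message and the target. By Cauchy--Schwarz, with all sums over the target gadget,
\[
\E\sum_{c\text{ close}}y_cz_c\le\E\sum_c\Bigl|\sum_tv_{ct}\sigma_t\Bigr|\le\Bigl(h\,\E\sum_{c,t}v_{ct}^2\Bigr)^{1/2}=O\left(\sqrt{\frac{h\mathcal SN}{nL^2}}\right).
\]
Comparing with \eqref{eq:corr},
\[
\mathcal S=\Omega\left(\frac{nL^2\Lambda^2\eta^2}{hN}\right)=\Omega\left(\frac{nk^6}{\Lambda^{49}}\right)=\Omega\left(\frac{n}{\eps^{3/4}\log^{60}n}\right).\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}
For $1/n\le\eps\le\eps_0$, finding a $(1+\eps)$-approximate directed densest subgraph in one pass over a randomized stream takes $\tilde\Theta(n/\eps^{3/4})$ memory. We leave three questions open. (1) Our algorithm solves many maximum-flow problems, and we have not evaluated it empirically. Can the same memory bound be reached with polylogarithmic time per edge? (2) What is the optimal memory when $\eps$ is much smaller than $1/n$? (3) The lower bound uses the output sets. Does estimating only the optimal density require less memory?

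\end{document}
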